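# A Polynomial Approximation Scheme for Single Machine Profit Scheduling with a Fixed Number of Setup Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounded knapsack problem with setups describes a machine on which all jobs share one due date. We allow each job its own due date and, more generally, any nonnegative contribution that does not increase with its completion time. For maximizing total contribution on one machine without release dates, we give a polynomial approximation scheme when the setups form a hierarchy with a fixed number of levels. The number of families is arbitrary, the data are encoded in binary, and no due date is relaxed. For hierarchies of arbitrary height the scheme is quasi-polynomial, with an exponent that is polynomial, for fixed accuracy, in the double logarithm of the data. This also improves the known running time for the deadline travelling salesman problem on trees.

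Keywords: knapsack, scheduling, setups, approximation scheme, dynamic programming

## 1 Introduction

Consider one machine and a tree with root $o$ whose nodes represent families, subfamilies, and so on. Every node $v\ne o$ has a setup time $a_v$ and a removal time $r_v$. To change from node $u$ to node $v$, the machine follows the tree path between them. It spends $r_w$ on moving from a node $w$ to its parent and $a_w$ on the opposite move. Let $\sigma(u,v)$ be the total.

Job $j$ $(j=1,\dots,n)$ belongs to a node $v_j$ and has $m_j$ copies, all available at time zero. A copy needs $p_j$ units of processing and contributes $c_j(t)\ge0$ if it is completed at time $t$, where $c_j$ is non-increasing. We seek a sequence $j_1,\dots,j_q$, of any length, that solves

$$\begin{aligned}
(H)\qquad &\text{Maximize } z=\sum_{i=1}^{q}c_{j_i}(C_i)\\
&\text{subject to } C_i=C_{i-1}+\sigma(v_{j_{i-1}},v_{j_i})+p_{j_i}, && i=1,\dots,q,\\
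&\qquad |\{i: j_i=j\}|\le m_j, && j=1,\dots,n,
\end{aligned}$$

where $C_0=0$ and $v_{j_0}=o$. All times and multiplicities are nonnegative integers in binary, and the rational numbers $c_j(t)$ can be evaluated in polynomial time. We write $|I|$ for the input length. The *height* $h\ge1$ is the largest number of edges on a path from the root.

The bounded knapsack problem with setups of Sural, Van Wassenhove and Potts [15] is the case with $h=1$, no removal times, unit processing times, and a fixed contribution for each job up to a common due date. McLay and Jacobson [11] give a fully polynomial approximation scheme for it.

One motivation in [15] is the problem of the weighted number of late jobs with family setups. With individual due dates, a family may have to be set up many times. Maximizing the on-time weight is then problem $H$ with $h=1$. Monma and Potts [12] solve it by a recursion that is exponential in the number of families. We know of no earlier polynomial approximation scheme when this number is part of the input. Major and minor setups correspond to $h=2$.

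Problem $H$ also occurs in vehicle routing. With $a_v=r_v$ and zero processing times, it contains the deadline travelling salesman problem (deadline TSP) on a tree. For general metrics, Bansal, Blum, Chawla and Meyerson [2] obtain a logarithmic ratio, and Friggstad and Swamy [8] obtain a constant ratio in time $n^{O(\log n\Delta)}$, where $\Delta$ bounds the integer distances. For trees, Farbstein and Levin [7] give a scheme that may exceed the deadlines by a factor $1+\varepsilon$. Ren and Salavatipour [13] respect the deadlines, on trees and more generally on graphs of bounded treewidth, in time $n^{O((\log\Delta/\varepsilon)^2)}$. This bound is exponential for binary data.

Finally, without setups $H$ is the sequencing form of the generalized incremental knapsack problem, a model of budgeting over time. Faenza, Segev and Zhang [6] give a ratio of $1/2-\varepsilon$ and a quasi-polynomial scheme for it. Our results cover this case, but our subject is the effect of setups.

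For $0<\varepsilon\le1/2$, we show that a deterministic algorithm finds a solution of $H$ with at least $1-\varepsilon$ times the optimal value within each of the time bounds

$$|I|^{(h/\varepsilon)^{O(1/\varepsilon)}}\qquad\text{and}\qquad |I|^{(\varepsilon^{-1}\log\log D)^{O(1/\varepsilon)}},$$

where $D=16+|I|+\sum_v(a_v+r_v)+\sum_j m_jp_j$. For fixed $\varepsilon$, the first bound is polynomial if $h$ is fixed, and the second is quasi-polynomial for all trees.

Section 2 transforms $H$ into a routing problem. Section 3 shows that some near-optimal route has slack in proportion to its detours. Section 4 develops an algorithm that competes with every such route. Section 5 contains concluding remarks.

## 2 Complexity analysis of problem *H*

Cheng, Ng and Yuan [5] prove that it is strongly NP-complete to decide whether all jobs can meet their due dates on one machine with family setups. With unit weights, an accuracy of $1/(n+1)$ would decide this question. Hence, unless P = NP, problem $H$ has no fully polynomial approximation scheme, even for $h=1$. For the same reason, the weight of the *late* jobs cannot be approximated within any factor.

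**Removing the multiplicities**

We first group the copies geometrically, which is a standard device.

**Lemma 1** *In time polynomial in $|I|$ and $1/\varepsilon$, an instance of $H$ can be replaced by one with the same tree, the same total processing time and all $m_j=1$, whose optimal value is at least $1-\varepsilon$ times the original one. Every solution of the new instance gives a solution of the original instance of no smaller value.*

**Proof.** For job $j$, put $x_0=0$ and $x_{i+1}=\min\{m_j,\lfloor(1+\varepsilon)x_i\rfloor+1\}$ until $m_j$ is reached. Copies $x_{i-1}+1,\dots,x_i$ form a *bundle*. This is a new job whose processing time and contribution are those of $j$ multiplied by $x_i-x_{i-1}$. There are $O(\varepsilon^{-1}\log(m_j+1))$ bundles. The last assertion holds because $c_j$ is non-increasing.

In an optimal sequence, number the copies of each job in order of completion. Move the copies of each completely processed bundle to the place of its last copy, and delete all other copies. Since $\sigma$ satisfies the triangle inequality, no last copy is delayed.

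Let $\gamma_1\ge\dots\ge\gamma_Y$ be the original contributions of the copies of $j$, and put $\gamma_{Y+1}=0$. Their sum is $\sum_y y(\gamma_y-\gamma_{y+1})$. The bundles of $j$ contribute at least $\sum_y x(y)(\gamma_y-\gamma_{y+1})$, where $x(y)$ is the largest $x_i\le y$. The lemma follows from $x(y)\ge y/(1+\varepsilon)$. ∎

**Transformation to a routing problem**

Consider a tree with root $o$, nonnegative integer edge lengths and distances $d(u,v)$. A *route* is a walk that starts at $o$. For a vertex $v$ visited by a route $W$, let $W_v$ be the prefix ending at the first visit to $v$, and let $|W_v|$ be its length. Each vertex has a non-increasing function $f_v\ge0$ with $f_v(t)=f_v(\lfloor t\rfloor)$, and we set $f_v(\infty)=0$. The routing problem is

$$(T)\qquad \text{Maximize } z(W)=\sum_{v\text{ visited}}f_v(|W_v|)\ \text{ over all routes } W.$$

**Lemma 2** *Problem $H$ with all $m_j=1$ transforms in polynomial time into problem $T$ on a tree of height at most $h+1$. The optimal values are equal, and every route gives a sequence of no smaller value.*

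**Proof.** Attach to $v_j$ a leaf for job $j$, with setup time $p_j$ and removal time zero. Give the edge above each vertex $w$ the length $a_w+r_w$. Let $\pi_v$ be the sum of $a_w-r_w$ over the vertices $w\neq o$ on the path from $o$ to $v$.

A route ending at $v$ descends each edge of this path once more than it ascends it, and uses every other edge equally often in both directions. If its length is $t$, the machine therefore needs time $(t+\pi_v)/2$ to follow it. Put $f_v(t)=c_j(\max\{0,\lfloor(t+\pi_v)/2\rfloor\})$ at the leaf $v$ of job $j$, and $f_v=0$ elsewhere.

A sequence now defines a route of equal value. Conversely, processing the jobs in the order of their first visits on a route completes each of them no later than the route does. ∎

Let $z^*$ be the optimal value of $T$. Let $U$ be four plus the product of the number of vertices and the total edge length, and put $B=\lceil\log_2U\rceil+1$. Some optimal route has length at most $U$, since consecutive first visits may be joined by paths.

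## 3 Near-optimal routes with slack

The *excess* $\mathrm{ex}(W)$ of a walk is its length minus the distance between its ends (Blum et al. [3]). Following Chen and Har-Peled [4], let $\mathrm{ex}_k(W)$ be the least total excess obtainable by cutting $W$ into at most $k$ consecutive subwalks, which we call *parts*. We use three elementary facts.

- *(i)* The excess of a concatenation is at least the sum of the excesses. In particular, neither $\mathrm{ex}$ nor $\mathrm{ex}_k$ increases on passing to a subwalk.
- *(ii)* A walk traverses each edge of the path between its ends an odd number of times, and every other edge an even number of times. After one traversal of each path edge is set aside, the remaining traversals have total length $\mathrm{ex}(W)$.
- *(iii)* If $W$ starts at $w$, each of its visits to a vertex $u$ occurs after a length between $d(w,u)$ and $d(w,u)+\mathrm{ex}(W)$.

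Define the *robust value* of a route by

$$z_k(W)=\sum_{v\text{ visited}}f_v\big(|W_v|+\mathrm{ex}_k(W_v)/k\big).$$

Giving up a few vertices to gain time in proportion to the excess is an idea used in [4, 8, 13]. Here we need the gain for all prefixes at once, with only $k$ parts for each entire prefix.

A *position* of a walk is one occurrence of a vertex in it. By *(i)*, the quantity $|P|+\mathrm{ex}_k(P)/k$ is non-decreasing as the prefix $P$ grows. An upper bound on it at any visit to $v$ is therefore valid at the first visit.

**Trees of bounded height**

**Lemma 3** *If the tree has height at most $h$, $q=\lceil h/\varepsilon\rceil$ and $k=4q+1$, then some route $W'$ of length at most $U$ has $z_k(W')\ge(1-\varepsilon)z^*$.*

**Proof.** Take an optimal route $W$ of length at most $U$. Each downward step opens an *excursion*, which lasts until the next upward step over the same edge, or until the end of $W$. Distribute the downward steps over $q$ classes by Graham's rule [9]: take them in order, and put each into a class of least current total length. An excursion has the class of its first step.

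At most $h$ excursions are open at any position. Hence there is a class such that the first visits made inside its excursions contribute at most $hz^*/q\le\varepsilon z^*$. Delete all excursions of this class to obtain $W'$.

Consider a surviving position. Let $P$ and $P'$ be the prefixes of $W$ and $W'$ that end there, and let $\mu$ be the least total length of a class at that moment. All downward steps of the chosen class in $P$ have been deleted, so $|P'|\le|P|-\mu$.

Each class has total length at most $\mu$ if its latest step is left out. Thus, apart from at most $q$ downward steps and the upward steps that match them, the steps of $P$ have total length at most $2q\mu$. In $P'$, make each remaining exceptional step a part of its own, which has excess zero. This gives at most $4q+1$ parts in all, so $\mathrm{ex}_k(P')\le2q\mu\le k\mu$.

Consequently $|P'|+\mathrm{ex}_k(P')/k\le|P|$, and every surviving first visit keeps its contribution in $z_k(W')$. ∎

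**Arbitrary trees**

**Lemma 4** *Let $J=\lceil\log_2(B+2)\rceil$, $q=\lceil J/\varepsilon\rceil$ and $k=4qJ$. In every tree, some route $W'$ of length at most $U$ has $z_k(W')\ge(1-\varepsilon)z^*$.*

**Proof.** Take an optimal route $W$ of length at most $U$. We mark positions by a recursive procedure, starting with the call $(W,0,B)$.

A call $(Y,l,u)$, where $Y$ is a subwalk, is *terminal* if $l>u$. Otherwise let $x=\lfloor(l+u)/2\rfloor$. From the front of $Y$, repeatedly cut off a shortest initial subwalk of excess at least $2^x$, called a *block*. Stop when there are $q$ blocks or the remainder has excess below $2^x$.

- If there are $q$ blocks, let $Y'$ be their concatenation and $Y''$ the remainder. Choose one block uniformly at random and mark its interior positions. Then make the *left* call $(Y',l,x-1)$ and the *right* call $(Y'',x+1,u)$.
- Otherwise put $Y'=Y$ and make only the left call.

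In both cases, separating the last step of each block cuts $Y'$ into at most $2q$ parts, each of excess at most $2^x-1$.

A chain of calls contains at most $J$ non-terminal calls, and the blocks at one depth of the recursion have disjoint interiors. Each position is therefore marked with probability at most $J/q\le\varepsilon$. Fix an outcome in which the marked first visits contribute at most $\varepsilon z^*$. The initial position is unmarked. Join consecutive unmarked positions by paths to obtain $W'$.

Consider an unmarked position, with prefixes $P$ in $W$ and $P'$ in $W'$. It lies in the subwalk of some terminal call, whose last two arguments are $y$ and $y-1$ for some $y$. Since no subwalk has excess as large as $2^B$, we have $y\le B$. So the chain leading to this call turns left at a call with $x=y$, and all its right turns occur at calls with $x<y$.

The prefix $P$ consists of the walks $Y'$ of the calls at which the chain turns right, followed by a subwalk of the walk $Y'$ of the call with $x=y$. Hence $P$ can be cut into at most $2qJ$ parts, each of excess at most $2^y-1$. For each part containing unmarked positions, the portion of $W'$ between the first and last of them has no larger excess. Consecutive portions are joined by paths. It follows that

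$$\mathrm{ex}_k(P')/k\le(2^y-1)/2.$$

If $y\ge1$, the chain turns right at a call with $x=y-1$, and the block marked by that call lies in $P$. Replacing this block by a path saves at least $2^{y-1}$, and skipping further positions does not increase the length. If $y=0$, no saving is needed. In both cases $|P'|+\mathrm{ex}_k(P')/k\le|P|$, which proves the lemma. ∎

## 4 Dynamic programming algorithm for solving *T*

A recursion cannot remember which vertices have been visited, and so it risks counting a vertex twice. We avoid this by dividing the contribution of a vertex among disjoint windows of time. In a later window, the vertex earns its share only if it is visited again. The slack pays for these extra visits. Sitters [14] uses repeated visits to separate the phases of a minimum latency tour. In our setting a return to the root may cost far more than the slack, so the separation must take place at different times in different parts of the tree.

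Fix positive integers $k$ and $g$. By adding edges of length zero and vertices with $f_v=0$, we may assume that every vertex has at most two children. Every route carries over with the same length and no smaller robust value. Let $V$ be the resulting vertex set and $N=|V|$, and keep $U$ and $B$ unchanged. Put

$$G=16k,\qquad\rho=G^g,\qquad M=7\rho^3,\qquad Q=4\rho NB.$$

Let $\Theta$ be the set of all numbers $b+iG^j/(8Q)$, where $b$ is a sum of $k+1$ distances, possibly zero, and the integers $i,j$ satisfy $0\le i\le\rho Q$ and $-g\le j\le B$.

**Subproblems**

An *event* is a pair $(v,t)$ with $v\in V$, $t\in\Theta$ and $t\ge d(o,v)$. Write $(v,t)\preceq(v',t')$ if $t'\ge t+d(v,v')$. This relation is transitive. A *chain* is a set of pairwise comparable events. Following a chain in order, from the root, gives a route that reaches the vertex of each event by the time of that event.

A *pass* is a pair of events $e\preceq e'$. An event $x$ lies in it if $e\preceq x\preceq e'$, and another pass lies in it if both its events do.

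The *depth* of $v$ is $d(o,v)$. A *region* is either a single vertex, or the set of all descendants of a vertex, itself included, whose depth is below a given number.

A *window* is an interval $[\alpha,\omega)$ with $\alpha\le\omega$ in $\Theta\cup\{\infty\}$. The *credit* of an event $(v,t)$ in this window is

$$f_v(\max\{t,\alpha\})-f_v(\max\{t,\omega\}).$$

The credit is nonnegative, non-increasing in $t$, and additive over adjacent windows. In $[0,\infty)$ it equals $f_v(t)$.

A *subproblem* consists of a region $Z$, a window, and a list of at most $M$ passes. A *solution* is a chain of events at vertices of $Z$, each lying in one of the passes. Its *value* is the sum, over the vertices occurring in it, of the credit of the earliest event at that vertex.

A family of at most $M$ subproblems *fits* a subproblem $A$ if the following hold.

- *(a)* Their regions and windows are contained in those of $A$, and any two members have disjoint regions or disjoint windows.
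- *(b)* Each of their passes lies in a pass of $A$. Moreover, all their passes can be put in one sequence in which the end of each pass is $\preceq$ the start of the next.

**Lemma 5** *If a family fits $A$, the union of solutions of its members is a solution of $A$ whose value is at least the sum of their values.*

**Proof.** Events from the same member are comparable. Events from different members are comparable by *(b)*, which also places them in passes of $A$.

For a given vertex, the members whose regions contain it have disjoint windows by *(a)*. Replacing each member's earliest event at this vertex by the earliest one in the union does not reduce any credit. The resulting credits sum to at most the credit in the window of $A$. ∎

**Algorithm**

The algorithm stores one solution for every subproblem. Initially this is a best solution with at most one event. It then performs $2N+B$ rounds. In each round it considers every subproblem $A$ and every family that fits $A$, and keeps the union of the family's stored solutions if this improves the solution of $A$. Finally, it takes the best stored solution with region $V$ and window $[0,\infty)$ and returns its route. The value $z$ of this route is at least the value of the solution. The steps are listed in the Appendix.

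**Lower bound**

Fix any route $W$ of length at most $U$, and write $C_v=|W_v|$. We construct a sequence of events from $W$ in four steps, and then show that the algorithm can match it. The construction is used only in the analysis.

*Step 1: stages.* We apply the shifting argument of Hochbaum and Maass [10]. At a position with prefix $P$, let $\lambda=\max\{1/2,\mathrm{ex}_k(P)/k\}$. The *rank* of the position is the integer $j$ with $G^j/2\le\lambda<G^{j+1}/2$. Ranks start at zero, never decrease, and are less than $B$.

Choose $j_0\in\{1-g,\dots,0\}$ so that the first visits whose rank is congruent to $j_0$ modulo $g$ contribute at most $z_k(W)/g$ to $z_k(W)$. For $s\ge1$, let $W^s$ be the prefix formed by the positions of rank less than $j_0+sg$. Let $L\le B$ be the least index with $W^L=W$.

Stage 1 is $W^1$. Stage $s>1$ is the subwalk from the end of $W^{s-1}$ to the end of $W^s$, which may be a single vertex. Let $V_s$ be the vertex set of $W^s$, with $V_0=\emptyset$, and put $\theta_s=G^{j_0+(s-1)g+1}/2$. Then

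$$\theta_{s+1}=\rho\theta_s,\qquad \mathrm{ex}_k(W^s)\le k\theta_{s+1}/G=\theta_{s+1}/16. \tag{1}$$

For $v\in V_s\setminus V_{s-1}$, put $\hat C_v=C_v+\theta_s$. Unless the rank of its first visit is congruent to $j_0$, we have $\theta_s\le\lambda$ at that visit. Also $f_v(C_v+1/2)=f_v(C_v)$, because $C_v$ is an integer. Hence

$$\sum_{v\in V_L}f_v(\hat C_v)\ge(1-1/g)\,z_k(W). \tag{2}$$

*Step 2: cuts.* As in Arora's scheme [1], we look for boundaries that are seldom crossed. An edge *crosses* a number $\gamma$ if $\gamma$ lies strictly between the depths of its ends. Put $\delta_s=\theta_s/(32\rho^2)$.

A path crosses any number at most twice. By *(ii)* and (1), the traversals of $W^s$ consist of at most $k$ paths and further traversals of total length at most $\rho\theta_s/16$. By averaging, each interval $(i\delta_s,(i+1)\delta_s)$, $i=0,1,\dots$, contains a non-integer that $W^s$ crosses at most

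$$2k+\rho\theta_s/(16\delta_s)\le3\rho^3$$

times. Select one such number in each interval.

The *$s$-cuts* are the numbers selected for stages $s,\dots,L$, together with $-1$ and $\infty$. The 0-cuts are the 1-cuts. Thus every $s$-cut is an $(s-1)$-cut, and $W^s$ crosses every $s$-cut at most $3\rho^3$ times.

An *$s$-zone* is a component of the forest induced by the vertices whose depths lie between two given $s$-cuts. It is an *$s$-piece* if none of its edges crosses an $s$-cut. Every zone is a region. The $s$-pieces partition $V$. Within an $s$-piece, depths differ by at most $2\delta_s$, so distances are at most $4\delta_s$.

*Step 3: repeated visits.* By (1), stage $s$ can be cut into at most $k$ parts of total excess at most $\rho\theta_s/16$. Cut each part greedily into longest subwalks of excess at most $\theta_s/8$, called *slots*. This is possible because a single step has excess zero. Two consecutive slots of a part together have excess above $\theta_s/8$. By *(i)*, the stage has at most $k+\rho\le2\rho$ slots.

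For each $s$-piece $Z$ met by stage $s$, add the vertices of $Z\cap V_{s-1}$ to the vertex set of the first slot of this stage that meets $Z$.

The enlarged sets are connected. Indeed, $Z\cap V_{s-1}$ is an intersection of subtrees. If it is nonempty, the first vertex of the stage in $Z$ lies on the path from the start of the stage to $Z\cap V_{s-1}$. This path is contained in $V_{s-1}$, so the slot already meets $Z\cap V_{s-1}$.

Replace each slot $S$ by a walk with the same ends that covers its enlarged subtree, traversing the path between its ends once and every other edge twice. Call this the *rebuilt* slot, and let $e(S)$ be twice the length of the added edges. By *(ii)*, rebuilding increases the length and the excess of $S$ by at most $e(S)$.

**Lemma 6** *The sum of $e(S)$ over the slots of stage $s$ is at most $\theta_s/8$. The rebuilt slots of stages $1,\dots,s$ together cross each $s$-cut at most $3\rho^3$ times.*

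**Proof.** Nothing is added in stage 1, so let $s>1$ for the first assertion. Each added edge is traversed by $W^{s-1}$. It lies within one $s$-piece, and is therefore added to only one slot of the stage. By (1) and *(ii)*, the edges of $W^{s-1}$ lie on at most $k$ paths, except for edges of total length at most $\theta_s/32$. The latter contribute at most $\theta_s/16$ to the sum.

Now fix one of the $k$ paths and a slot $S$. An edge added to $S$ is not in the original subtree of $S$, but both its ends are within distance $4\delta_s$ of that subtree. The edges of the path outside the subtree form at most two subpaths, along each of which the distance to the subtree grows at unit rate. The added edges on the path thus have total length at most $8\delta_s$. All paths and slots together contribute at most $2\cdot k\cdot2\rho\cdot8\delta_s\le\theta_s/16$, since $16k\le\rho$.

For the second assertion, an edge that crosses an $s$-cut lies within no $s'$-piece with $s'\le s$. It is never added in stages $1,\dots,s$. By *(ii)*, a rebuilt slot of these stages traverses it no more often than the original slot does. ∎

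*Step 4: times.* List the positions of all rebuilt slots in order, and let $u_1,u_2,\dots$ be their vertices. The common end of two consecutive slots is listed twice, so that every index belongs to one slot. There are at most $B\cdot2\rho\cdot2N=Q$ indices.

**Lemma 7** *There are events $(u_1,t_1)\preceq(u_2,t_2)\preceq\cdots$ with the following property. If index $i$ belongs to a slot of stage $s$ that starts in $W$ at vertex $w$ and time $\tau$, then*

$$t_i\le\tau+d(w,u_i)+5\theta_s/8. \tag{3}$$

**Proof.** Start each rebuilt slot at its original time $\tau$ plus the sum of $e(S)$ over all earlier slots, and traverse it without waiting. It then ends by the time the next slot starts. The resulting times $y_i$ satisfy $y_{i+1}\ge y_i+d(u_i,u_{i+1})$.

By Lemma 6, the sum of $e(S)$ over stages $1,\dots,s$ is at most $\theta_s/4$. An original slot has excess at most $\theta_s/8$, so *(iii)* gives

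$$\tau+d(w,u_i)\le y_i\le\tau+d(w,u_i)+3\theta_s/8.$$

By (1), $\tau$ exceeds a sum of $k$ distances by between $0$ and $\rho\theta_s/16$. Hence $y_i$ exceeds a sum $b$ of $k+1$ distances by between $0$ and $(\rho/16+3/8)\theta_s$.

Put $\eta_s=\theta_s/(4Q)$. The interval $[y_i+(i-1)\eta_s,\ y_i+i\eta_s]$ contains a number $t_i=b+l\eta_s$ with $l$ an integer and

$$0\le l\le4Q(\rho/16+5/8)\le\rho Q.$$

Since $\theta_s=G^j/2$ for some $-g\le j\le B$, we have $t_i\in\Theta$. Moreover, $t_i\ge d(o,u_i)$, and (3) holds because $i\eta_s\le\theta_s/4$. Finally, $\eta_s$ is non-decreasing in $s$, so

$$t_{i+1}\ge y_{i+1}+i\eta_s\ge t_i+d(u_i,u_{i+1}).\qquad∎$$

We now define subproblems from these events. For a region $Z$ and an interval $K$ of stages, consider the indices $i$ in these stages with $u_i\in Z$. Each maximal run of consecutive such indices defines a pass, from its first event to its last. Let $A(Z,K,\alpha,\omega)$ have these passes, region $Z$ and window $[\alpha,\omega)$.

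The number of passes is at most one plus the number of steps in stages $K$ that enter $Z$. Furthermore, if several such subproblems have disjoint index sets, all contained in the index set of another, then they satisfy condition *(b)* with respect to it.

**Lemma 8** *Let $Z$ be an $s$-piece, $s\ge1$. For every window, $A(Z,\{s\},\alpha,\omega)$ has at most $M$ passes. After $N$ rounds, its stored value is at least the sum of the credits of the first events of stage $s$ at the vertices of $Z$.*

**Proof.** For $x\in Z$, let $Z_x$ be the set of descendants of $x$ in $Z$. This is a region. The rebuilt stage traverses any edge at most $4\rho$ times. It enters $Z_x$ either through the edge above $x$ or across the $s$-cut that bounds the depths in $Z$ from above. So $Z_x$ has at most $1+4\rho+3\rho^3\le M$ passes. Since $x$ has at most three neighbours, $\{x\}$ has at most $1+12\rho\le M$ passes.

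The initial solution for $\{x\}$ attains the credit of the first event at $x$, if there is one. The subproblems for $\{x\}$ and for the sets $Z_y$, where $y$ is a child of $x$ in $Z$, form a family that fits the subproblem for $Z_x$. The result follows from Lemma 5 by induction on $|Z_x|$. ∎

**Lemma 9** *Let $Z$ be an $s$-zone, and let $\omega\in\Theta\cup\{\infty\}$ be at least every time $t_i$ of stages $1,\dots,s$. Then $A(Z,\{1,\dots,s\},0,\omega)$ has at most $M$ passes. After $N+|Z|+s$ rounds, its stored value is at least*

$$\sum_{v\in Z\cap V_s}\big(f_v(\hat C_v)-f_v(\omega)\big).$$

**Proof.** A step that enters $Z$ crosses one of the two cuts defining it. By Lemma 6, there are at most $1+6\rho^3\le M$ passes. We prove the bound on the value by induction on $|Z|+s$. It is trivial for $s=0$. For $s\ge1$ there are three cases.

*Case 1: $Z$ is not an $s$-piece.* Choose an $s$-cut crossed by an edge of $Z$, and delete the edges that cross it. This divides $Z$ into smaller $s$-zones, one containing the top vertex of $Z$ and the others deeper than the cut. To visit one of the deeper zones, $W^s$ must traverse the edge above it. So at most $3\rho^3$ of them meet $V_s$.

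The subproblems for these zones and for the top zone, with the same stages and window, form a fitting family. Apply the induction hypothesis and Lemma 5.

*Case 2: $Z$ is an $s$-piece that stage $s$ does not meet.* The rebuilt stage does not meet it either. The subproblem and the claimed sum are the same as for $s-1$, and $Z$ is an $(s-1)$-zone.

*Case 3: $Z$ is an $s$-piece that stage $s$ meets.* Let $S$ be the first slot of the stage that meets $Z$, and suppose that it starts in $W$ at vertex $w$ and time $\tau$. Let $\alpha$ be the time of the last event in $Z$ of the rebuilt slot $S$. Then $\alpha\le\omega$, and $\alpha$ is at least every event time of the earlier stages. The two subproblems

$$A(Z,\{1,\dots,s-1\},0,\alpha)\qquad\text{and}\qquad A(Z,\{s\},\alpha,\omega)$$

form a fitting family. We use the induction hypothesis for the first and Lemma 8 for the second.

A vertex $v\in Z\cap V_{s-1}$ accounts for $f_v(\hat C_v)-f_v(\alpha)$ in the first bound. The rebuilt slot $S$ visits it by time $\alpha$, so its credit in the second is $f_v(\alpha)-f_v(\omega)$. These add up to the required term.

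Now let $v\in Z\cap(V_s\setminus V_{s-1})$. Its first visit in $W$ occurs in $S$ or later, so $C_v\ge\tau+d(w,v)$. Distances in $Z$ are at most $4\delta_s$, and (3) yields

$$\alpha\le\tau+d(w,v)+4\delta_s+5\theta_s/8\le\hat C_v.$$

Let $t$ be the time of the first event of stage $s$ at $v$. Applying (3) to the slot in which $W$ first visits $v$ gives $t\le\hat C_v$. Since also $t\le\omega$, the credit of this event is

$$f_v(\max\{t,\alpha\})-f_v(\omega)\ge f_v(\hat C_v)-f_v(\omega).$$

Lemma 5 completes the proof. ∎

**Theorem 1** *For every instance $I$ of $T$ and all positive integers $k$ and $g$, the algorithm runs in time $|I|^{(2k)^{O(g)}}$. It returns a route whose value is at least $(1-1/g)z_k(W)$ for every route $W$ of length at most $U$.*

**Proof.** For the value, apply Lemma 9 with $Z=V$, $s=L$ and $\omega=\infty$, and then use (2).

For the running time, there are $O(N^2)$ regions, and $|\Theta|\le N^{2k+2}(\rho Q+1)(B+g+1)$. Hence there are $(N|\Theta|)^{O(M)}$ subproblems and $(N|\Theta|)^{O(M^2)}$ families. Condition *(b)* can be tested by trying at most $(M^2)!$ orders. The times in $\Theta$ have the common denominator $8Q\rho$, and the value of a solution is computed from at most $2N$ function values. As $k\le\rho$ and $M=7\rho^3$, the total time is $|I|^{\rho^{O(1)}}$, where $\rho=(16k)^g$. ∎

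We can now prove the main result.

**Theorem 2** *Let $0<\varepsilon\le1/2$. A solution of $H$ with at least $1-\varepsilon$ times the optimal value can be found deterministically*

*(a) in time $|I|^{(h/\varepsilon)^{O(1/\varepsilon)}}$, which is polynomial for fixed $h$ and $\varepsilon$;*

*(b) in time $|I|^{(\varepsilon^{-1}\log\log D)^{O(1/\varepsilon)}}$, which is quasi-polynomial for fixed $\varepsilon$ and arbitrary height.*

**Proof.** Put $\varepsilon'=\varepsilon/3$, and apply Lemma 1 with accuracy $\varepsilon'$ and then Lemma 2.

For *(a)*, take $k=O(h/\varepsilon)$ from Lemma 3, applied with height $h+1$ and accuracy $\varepsilon'$. For *(b)*, take $k$ from Lemma 4 with accuracy $\varepsilon'$. Since $U$ is polynomial in $D$ and $1/\varepsilon$, this gives $k=(\varepsilon^{-1}\log\log D)^{O(1)}$.

In either case, Theorem 1 with $g=\lceil1/\varepsilon'\rceil$ gives at least $(1-\varepsilon')^3\ge1-\varepsilon$ times the optimum within the stated time. Finally, $\log\log D=O(\log|I|)$. ∎

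Two special cases are worth recording.

**Corollary 1** *Maximizing the weight of on-time jobs on one machine, with sequence-independent family setups and no release dates, has a polynomial approximation scheme. The due dates and the number of families are arbitrary, and multiplicities may be given in binary.*

**Corollary 2** *The weighted deadline TSP on trees, with integer data in binary and no violation of deadlines, has a quasi-polynomial approximation scheme. The scheme is polynomial on trees of fixed height. On arbitrary trees with $n$ vertices and polynomially bounded data, it runs in time $n^{(\varepsilon^{-1}\log\log n)^{O(1/\varepsilon)}}$.*

## 5 Concluding remarks

Individual due dates change the approximability of the bounded knapsack problem with setups. With a common due date it has a fully polynomial scheme. With arbitrary due dates it has a polynomial scheme, but no fully polynomial one unless P = NP. This classification remains valid for arbitrary processing times, nonnegative non-increasing contributions and any fixed number of setup levels.

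The exponents in our bounds are very large, and the algorithm is not intended for computation. We have not obtained a polynomial scheme for trees of unbounded height. The height enters our argument only through the choice of $k$ in Section 3. We also leave open whether, for $h=1$, the degree of the polynomial can be made independent of $\varepsilon$.

## Appendix

Below, $sol(A)$ is the solution stored for subproblem $A$, and all comparisons use the value in $A$.

```
procedure dynamic program(k, g):
begin comment initialization;
    construct Θ, the events and the subproblems;
    for each subproblem A do
        sol(A) := a best solution of A with at most one event;
    comment combining solutions;
    for round := 1 to 2N + B do
        for each subproblem A and each family F that fits A do
            begin
                X := union of sol(A') over A' in F;
                if X has larger value than sol(A) then sol(A) := X
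            end;
    comment output;
    choose a best sol(A) with region V and window [0, ∞);
    return the route from the root through its events in order
end.
```

## References

[1] Arora, S., "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems", *Journal of the ACM* 45, 753-782 (1998).

[2] Bansal, N., A. Blum, S. Chawla, and A. Meyerson, "Approximation Algorithms for Deadline-TSP and Vehicle Routing with Time-Windows", *Proceedings of STOC*, 166-174 (2004).

[3] Blum, A., S. Chawla, D.R. Karger, T. Lane, A. Meyerson, and M. Minkoff, "Approximation Algorithms for Orienteering and Discounted-Reward TSP", *SIAM Journal on Computing* 37, 653-670 (2007).

[4] Chen, K. and S. Har-Peled, "The Euclidean Orienteering Problem Revisited", *SIAM Journal on Computing* 38, 385-397 (2008).

[5] Cheng, T.C.E., C.T. Ng, and J.J. Yuan, "The Single Machine Batching Problem with Family Setup Times to Minimize Maximum Lateness is Strongly NP-Hard", *Journal of Scheduling* 6, 483-490 (2003).

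[6] Faenza, Y., D. Segev, and L. Zhang, "Approximation Algorithms for the Generalized Incremental Knapsack Problem", arXiv:2009.07248 (2020).

[7] Farbstein, B. and A. Levin, "Deadline TSP", *Theoretical Computer Science* 771, 83-92 (2019).

[8] Friggstad, Z. and C. Swamy, "Constant-Factor Approximation to Deadline TSP and Related Problems in (Almost) Quasi-Polytime", *Proceedings of ICALP* (2021).

[9] Graham, R.L., "Bounds for Certain Multiprocessing Anomalies", *Bell System Technical Journal* 45, 1563-1581 (1966).

[10] Hochbaum, D.S. and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI", *Journal of the ACM* 32, 130-136 (1985).

[11] McLay, L.A. and S.H. Jacobson, "Algorithms for the Bounded Set-up Knapsack Problem", *Discrete Optimization* 4, 206-212 (2007).

[12] Monma, C.L. and C.N. Potts, "On the Complexity of Scheduling with Batch Setup Times", *Operations Research* 37, 798-804 (1989).

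[13] Ren, K. and M.R. Salavatipour, "Approximation Schemes for Orienteering and Deadline TSP in Doubling Metrics", arXiv:2405.00818 (2024).

[14] Sitters, R., "Polynomial Time Approximation Schemes for the Traveling Repairman and Other Minimum Latency Problems", *SIAM Journal on Computing* 50, 1580-1602 (2021).

[15] Sural, H., L.N. Van Wassenhove, and C.N. Potts, "The Bounded Knapsack Problem with Setups", Working Paper 97/71/TM, INSEAD, Fontainebleau (1997).
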